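\documentclass[10pt,letterpaper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial-Time Privacy Against Statistical Inference\\ for Independent and Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how to release data $Y$ while hiding a correlated feature $S$ that the user does not observe. The convex program of Calmon and Fawaz solves this problem, but its size is exponential in the number $n$ of entries of $Y$. We give a polynomial-time mapping for data with independent entries over arbitrary alphabets. The feature takes $m$ values and may depend on the data in any way. The mapping needs only to sample the entries and to query a black box that samples $S$ given $Y=y$. It provides $\epsilon$-information privacy in time polynomial in $n$, $m$, $1/\epsilon$ and $1/\min_s p_S(s)$. Simultaneously for every metric, its expected distortion is at most $30\sqrt{(m-1)V}$, where $V$ is the total mean squared effect of resampling one entry at a time. For Hamming distortion $V\le n$, and for every product prior on finite alphabets with $V\ge4m$ the bound is within a universal constant of what a computationally unbounded designer needs for the worst feature. The result extends to correlated data generated from independent seeds that can be sampled given the data, such as Markov chains satisfying a Doeblin condition. For Gaussian data, the same method approaches in polynomial time the optimal worst-case mean squared error at vanishing leakage.
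\end{abstract}

\section{Introduction}

\subsection{Motivation}
A list of purchases or ratings is useful to a service provider, and it also lets the provider infer features such as a user's political affiliation. Calmon and Fawaz \cite{CF12} modeled this conflict by a Markov chain $S\to Y\to U$, in which $S$ is the private feature, $Y$ is the data and $U$ is a distorted release. They showed that the mapping with the least information leakage at a given distortion solves a convex program.

That program has one variable for each pair $(y,u)$. If $Y$ consists of $n$ bits, it has $4^n$ variables, and even its input is too large to write down. What a designer can realistically have is a model of the data and a program, such as a probabilistic classifier, that describes how the feature depends on the data. This leaves a basic question. Given only such access, can one compute in polynomial time a release that is close to the data and from which an unbounded adversary learns almost nothing about the feature?

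The difficulty is that the feature is arbitrary. It need not be linear or smooth, it may depend on every entry, and its value is not available when the data are released.

\subsection{Contributions}
First, we answer the question affirmatively for data with independent entries (Theorem~\ref{thm:main}). For a feature with $k+1$ values, given by a sampler, we construct a polynomial-time mapping that provides information privacy, the strongest notion in \cite{CF12}. It changes at most $30\sqrt{kn}$ entries on average, whatever the alphabets, the feature and the privacy level. The mapping does not depend on the distortion measure, and it satisfies a corresponding bound for every metric at once. Correlated data are covered when they are generated from independent seeds that can be sampled given the data (Corollary~\ref{cor:seeds}).

Second, for Gaussian data we obtain in polynomial time a mean squared error arbitrarily close to the sum of the $k$ largest eigenvalues of the covariance matrix (Theorem~\ref{thm:gauss}).

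Finally, we show that efficiency costs little in the worst case over features (Theorem~\ref{thm:lower}). For every product prior on finite alphabets and Hamming distortion, our bound is optimal up to a universal constant, provided the feature does not have so many values that the bound becomes trivial. The Gaussian bound is optimal, including its constant, as the leakage vanishes. We do not claim to approximate the optimum for each individual feature.

The mapping represents $Y$ as a function of a Gaussian vector and takes many weak measurements of that vector. Each measurement avoids the $k$ directions that are currently correlated with the feature. Privacy follows from a second-order estimate. The main step is the distortion analysis. The avoided directions are chosen adaptively, and could concentrate on exactly the coordinates to which the discrete data are most sensitive. We show that they cannot do so quickly enough to matter.

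\subsection{Related Work}
The size of the program in \cite{CF12} was addressed in \cite{SZC15} by quantizing the data before optimizing. This preserves privacy but adds the quantization error to the distortion, and for $n$ uniform bits a codebook of polynomial size has Hamming error close to $n/2$. Zero leakage was studied in \cite{CMM15,RG21}, where the optimal mapping is found by a linear program built from the full joint distribution. For a binary feature and a scalar release, Divol and Gaucher \cite{DG24} characterize the optimal map through an optimal transport problem. Data-driven methods \cite{HKC17,HAC20,AAB26} scale to high dimension, but we are not aware of a guarantee of both privacy and small distortion for arbitrary features among them. The closed-form method of \cite{BSR23} protects against linear adversaries.

If the user observes $S$, she can transport $p_{Y|S=s}$ to $p_Y$. For independent entries, Marton's inequality \cite{Mar86} bounds the Hamming cost by $\sqrt{nH(S)/2}$. The closest algorithmic results are the computational concentration theorem of Etesami, Mahloujifar and Mahmoody \cite{EMM20} and the transport algorithms of \cite{BEMN25}. They move a sample of a product distribution into a given event, or to the distribution conditioned on it, in time polynomial in $n$ and the inverse probability of the event. This suits a feature that is a function of the data. For an unobserved feature one would have to condition on an approximate value of the whole vector $p_{S|Y}(\cdot|Y)$, and such events can be exponentially unlikely in $k$. To our knowledge, no polynomial-time mapping with the guarantees of Theorem~\ref{thm:main} was known.

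Decomposing a measure into low-dimensional pieces while preserving a few integrals is the localization method of convex geometry \cite{LS93,Gro03}. Our measurements are a discrete-time form of Eldan's stochastic localization \cite{Eld13}, viewed as a Gaussian channel as in \cite{EM22}. Steering that process so as to preserve constraints appears in \cite{Kla18,EKZ22}, and a related constrained walk appears in \cite{LM15}. For Gaussian data the existence of a good decomposition is in the spirit of those works, and our contribution is the black-box algorithm with its privacy guarantee. We also use the Gaussian interpolation of Maurey and Pisier \cite{Pis86}. The reduction from arbitrary alphabets and the multiscale distortion bound are, as far as we know, new.

Section~\ref{sec:setup} gives the model and Section~\ref{sec:form} formulates the algorithmic problem. The mappings are constructed and analyzed in Section~\ref{sec:results}. Section~\ref{sec:compare} compares them with unrestricted mappings and with differential privacy, and Section~\ref{sec:concl} concludes.

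\section{Setup and threat model}\label{sec:setup}

\subsection{General setup}
Alice holds data $Y=(Y_1,\dots,Y_n)$, whose entries take values in finite sets or, more generally, standard Borel spaces. A private feature $S\in\{1,\dots,m\}$, with $m\ge2$, is jointly distributed with $Y$. We write $k=m-1$ throughout. Alice computes a release $U$ from $Y$ and her own randomness, so that $S\to Y\to U$, and sends it to Bob. Logarithms are natural, and $|\cdot|$ denotes the Euclidean norm.

\begin{defn}
A \emph{feature sampler} is a black box that, on input $y$, returns a fresh independent draw from $p_{S|Y}(\cdot|y)$.
\end{defn}

We assume the following:
\begin{enumerate}
\item Alice can sample from the distribution of each entry. In the Gaussian case she knows the covariance matrix.
\item Alice can call a feature sampler on inputs of her choice.
\item Alice knows a number $\pmin>0$ with $p_S(s)\ge\pmin$ for all $s$.
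\end{enumerate}
Running time counts calls to these samplers, copies of symbols, draws of Gaussian and uniform variables, and operations on real numbers, including standard functions.

\subsection{Threat model}
Bob knows $p_{S,Y}$ and the mapping, and has unlimited computing power. We use the following notion from \cite{CF12}.

\begin{defn}
A release $U$ provides \emph{$\epsilon$-information privacy} if, for all $s$ and almost all $u$,
\[
e^{-\epsilon}\le p_{S|U}(s|u)/p_S(s)\le e^{\epsilon}.
\]
\end{defn}

This property is preserved by post-processing. It implies $I(S;U)\le\epsilon$. For every nonnegative inference cost, it also implies that Bob's least expected cost after seeing $u$ is at least $e^{-\epsilon}$ times his least expected cost beforehand. In particular, the maximum information leakage $\max_u\{H(S)-H(S|U=u)\}$ is at most $\epsilon\log m$.

\section{The privacy-accuracy tradeoff as an algorithmic problem}\label{sec:form}

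\subsection{Measuring distortion}
By a \emph{metric} we mean a measurable, symmetric function $d(y,u)\in[0,\infty)$ that vanishes for $y=u$ and satisfies the triangle inequality. Distinct points may be at distance zero. We seek a private release, computable in polynomial time, for which $\E\,d(Y,U)$ is small.

\begin{defn}
Let $Y$ have independent entries, let $Y'$ be an independent copy, and let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by $Y_i'$. The \emph{resampling sensitivity} of $d$ is
\[
V(d)=\sum_{i=1}^n\E\,d(Y,Y^{(i)})^2 .
\]
\end{defn}

This is the metric analogue of the sum in the Efron--Stein inequality. For the Hamming distance $d_H$ it equals $\sum_i\Pr(Y_i\ne Y_i')\le n$. Replacing the entries one at a time and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hybrid}
\E\,d(Y,Y')^2\le nV(d).
\end{equation}
Thus the trivial private release $U=Y'$ has distortion at most $\sqrt{nV(d)}$. Our goal is to replace $n$ by $k$ in this bound.

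\subsection{Application examples}

\begin{example}[Thresholded count]\label{ex:count}
Let $Y$ be $n$ uniform bits, and let $S$ indicate whether their sum exceeds $n/2$. Flipping each bit independently with a fixed probability $a<1/2$ changes $an$ entries on average. It still leaks an amount bounded away from zero, because the old and new sums have correlation $1-2a$.
\end{example}

\begin{example}[Sparse records]\label{ex:sparse}
Let $Y_i$ indicate whether Alice bought item $i$, with independent entries and $b$ purchases on average. Let $p_{S|Y}$ be given by an arbitrary probabilistic classifier. Here $V(d_H)\le2b$, however large the catalogue is.
\end{example}

\section{Privacy-accuracy results}\label{sec:results}

Our main result is the following.

\begin{thm}\label{thm:main}
Let $Y$ have independent entries, let $S$ be any feature with $m=k+1$ values, and let $\epsilon\in(0,1]$. Under the assumptions of Section~\ref{sec:setup}, Alice can compute an $\epsilon$-information private release $U$ in time polynomial in $n$, $m$, $1/\epsilon$ and $1/\pmin$, such that
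\begin{equation}\label{eq:main}
\E\,d(Y,U)\le30\sqrt{k\,V(d)}\qquad\text{for every metric } d .
\end{equation}
If only $I(S;U)\le\epsilon$ is required, the running time does not depend on $\pmin$, and $U$ has the same distribution as $Y$.
\end{thm}

We first develop two tools, and prove the theorem in Section~\ref{sec:proof}.

\subsection{Measurements that avoid the feature}\label{sec:engine}
Suppose that $Y=\Gamma(C,X)$, where $X\sim\calN(0,\Sigma)$ takes values in $\R^N$, $0\prec\Sigma\preceq I$, and $C$ is independent of $X$. Alice draws $(C,X)$ from its conditional distribution given $Y$. Then $S\to Y\to(C,X)$, and the conditional probability of $S=s$ given $(C,X)$ is $\varphi_s(X)$, where
\[
\varphi_s(x)=p_{S|Y}(s|\Gamma(C,x)).
\]
Fix positive integers $T$, $M$ and $1/h$. Starting from $\bar x_0=0$ and $A_0=\Sigma$, Alice performs the following steps for $r=1,\dots,T/h$.
\begin{enumerate}
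\item Draw $X'_1,\dots,X'_M$ independently from $\calN(\bar x_{r-1},A_{r-1})$. Call the feature sampler on $\Gamma(C,X'_l)$ to obtain $S'_l$, and set
\[
\hat v_s=\frac1M\sum_{l=1}^M(X'_l-\bar x_{r-1})\one\{S'_l=s\},\qquad s=1,\dots,k.
\]
\item Let $P_r$ be the orthogonal projection onto $\{\hat v_1,\dots,\hat v_k\}^\perp$.
\item Measure $O_r=P_r(\sqrt h\,X+\xi_r)$, with fresh noise $\xi_r\sim\calN(0,I)$.
\item Set $A_r^{-1}=A_{r-1}^{-1}+hP_r$ and $\bar x_r=A_r(A_{r-1}^{-1}\bar x_{r-1}+\sqrt h\,O_r)$.
\end{enumerate}
The \emph{transcript} $Z$ consists of $C$ and all the pairs $(P_r,O_r)$. At \emph{time} $t=rh$, let $\calF_t$ be the $\sigma$-field generated by $C$ and the first $r$ pairs, and write $A(t)=A_r$ and $\bar x(t)=\bar x_r$.

Given the past of the transcript, $P_r$ is independent of $(X,S)$. By Bayes' rule, the conditional distribution of $X$ given $\calF_t$ is therefore $\calN(\bar x(t),A(t))$, and
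\[
\pi_t(s):=\Pr(S=s|\calF_t)=\E[\varphi_s(X)|\calF_t].
\]
In particular, one call to the feature sampler produces a draw from $p_{S|Z}$.

\begin{lem}\label{lem:leak}
The posterior of the feature satisfies $\E\sum_{s=1}^k(\pi_T(s)-\pi_0(s))^2\le T(N/M+h)$.
\end{lem}
\begin{proof}
Consider one round, and condition on the past and on $P=P_r$. Write $X=\bar x+A^{1/2}\zeta$, where $\zeta$ is standard Gaussian and $A\preceq I$. Let $g_1,\dots,g_N\in[0,h]$ be the eigenvalues of $hA^{1/2}PA^{1/2}$. In the corresponding eigenbasis, observing $O_r$ is equivalent to observing each $\zeta_i$ through an independent Gaussian channel with signal-to-noise ratio $g_i$. The squared correlation across that channel is $g_i/(1+g_i)\le g_i$.

Expand a function $f(X)$ in the orthonormal Hermite polynomials of $\zeta$, with coefficients $\hat f_\alpha$ (see \cite[Ch.~11]{OD14}). Then
\[
\Var\E[f(X)|O_r]=\sum_{\alpha\ne0}\hat f_\alpha^2\prod_i\Big(\frac{g_i}{1+g_i}\Big)^{\alpha_i}
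\le h\,|P\Cov(X,f(X))|^2+h^2\Var f(X).
\]
The first term bounds the contribution of degree one, since $\Cov(X,f(X))=A^{1/2}\Cov(\zeta,f(X))$. The second bounds all higher degrees.

Apply this to $f=\varphi_s$, and put $v_s=\Cov(X,\varphi_s(X))$. Since $P\hat v_s=0$, we have $|Pv_s|\le|v_s-\hat v_s|$. Given the past, $\hat v_s$ is an average of $M$ independent unbiased estimates of $v_s$, so
\[
\E\sum_{s\le k}|v_s-\hat v_s|^2\le\frac{\tr A}{M}\le\frac NM .
\]
Also $\sum_s\Var\varphi_s\le\sum_s\E\varphi_s\le1$. Each round thus contributes at most $hN/M+h^2$ to the mean square. The increments of the martingale $\pi_t$ are orthogonal, and there are $T/h$ rounds.
\end{proof}

\begin{lem}\label{lem:spec}
The matrices $A(t)$ decrease in the positive semidefinite order, and $A(t)\succeq I/(1+t)$ when $\Sigma=I$. For $k<j\le N$, the $j$th largest eigenvalue of $A(t)$ is at most $1/(1+(1-k/j)t)$.
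\end{lem}
\begin{proof}
The first two claims follow from step 4. For the last, let $B=h\sum_{r\le t/h}(I-P_r)$, so that $A(t)^{-1}\succeq(1+t)I-B$. Since $B\succeq0$ and $\tr B\le kt$, the $j$th largest eigenvalue of $B$ is at most $kt/j$.
\end{proof}

\subsection{From average guarantees to information privacy}
Lemma~\ref{lem:leak} controls a typical transcript, while information privacy concerns all of them. Testing the transcript and discarding it when it looks bad is not enough, because the test can err. We also send an unrelated transcript with a small probability, which masks those errors.

\begin{lem}\label{lem:wrap}
Let $Z$ be a transcript with $\E\max_s|p_{S|Z}(s|Z)-p_S(s)|^2\le\delta$.
\begin{enumerate}
\item[(a)] $I(S;Z)\le m\,\delta^{1/4}$.
\item[(b)] Let $\epsilon,\eta\in(0,1]$ and $\beta=\epsilon\pmin/24$, and suppose that $\delta\le\eta\beta^3$. There is an $\epsilon$-information private $Z^*$ that equals $Z$ outside an event of probability at most $2\eta$, and on that event equals an independent copy $Z'$ of $Z$. Computing it takes $Z'$ and $O(\beta^{-2}\log(m/(\eta\beta)))$ draws from each of $p_{S|Z}(\cdot|Z)$ and $p_S$.
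\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $I(S;Z)=\E[H(p_S)-H(p_{S|Z})]$, the inequality $|x\log x-y\log y|\le\sqrt{|x-y|}$ on $[0,1]$, and Jensen's inequality.

For (b), take $\lceil2\beta^{-2}\log(2m/(\eta\beta))\rceil$ draws from each distribution. Say that the test passes if the two empirical frequencies of every $s$ differ by at most $2\beta$. Let $a(z)$ be the probability of passing, and let $\Delta(z)=\max_s|p_{S|Z}(s|z)-p_S(s)|$. By Hoeffding's inequality,
\[
a(z)\ge1-\eta\beta\ \text{ if }\Delta(z)\le\beta,\qquad a(z)\le\eta\beta\ \text{ if }\Delta(z)>3\beta .
\]
Hence the test fails with probability at most $\delta/\beta^2+\eta\beta\le2\eta\beta$. Set $Z^*=Z'$ if the test fails or if an independent coin of bias $\eta$ lands heads, and set $Z^*=Z$ otherwise. The replacement has probability at most $\eta+2\eta\beta\le2\eta$.

Given $S=s$, the density of $Z^*$ with respect to the distribution of $Z$ is
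\[
f_s(z)=(1-\eta)a(z)\frac{p_{S|Z}(s|z)}{p_S(s)}+\eta+(1-\eta)\Pr(\text{fail}\,|\,S=s).
\]
Put $f(z)=(1-\eta)a(z)+\eta\ge\eta$. Considering separately $\Delta(z)\le3\beta$ and $\Delta(z)>3\beta$ gives
\[
|f_s(z)-f(z)|\le\frac{3\beta f(z)+\eta\beta+2\eta\beta}{\pmin}\le\frac{\epsilon}{4}f(z).
\]
The ratio $p_{S|Z^*}(s|z)/p_S(s)$ equals $f_s(z)/\sum_{s'}p_S(s')f_{s'}(z)$. It therefore lies between $(1-\epsilon/4)/(1+\epsilon/4)\ge e^{-\epsilon}$ and the reciprocal of that number.
\end{proof}

\subsection{Data with independent entries}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta\in(0,1/4]$, to be chosen at the end. Let $\gamma$ be the standard Gaussian density.

\emph{Step 1: a Gaussian representation.} Put $q=\delta/(3k)$, $L=\lceil q^{-1}\log(1/q)\rceil$ and $N=nL$. Let $\theta$ satisfy $\int_\theta^\infty\gamma=q$. Since $q\le1/12$, we have $\theta\ge1$. The standard lower bound on the Gaussian tail and Chebyshev's inequality give
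\begin{equation}\label{eq:mills}
\gamma(\theta)\le q(\theta+1/\theta)\le2q\theta,\qquad q\theta^2\le1 .
\end{equation}

Let $C$ be an array of independent \emph{candidates} $C_{i,l}\sim p_{Y_i}$, for $i\le n$ and $l\le L+1$. Let $X=(X_{i,l})_{i\le n,\,l\le L}$ be standard Gaussian and independent of $C$. Define $\ell_i(x)$ to be the first $l$ with $x_{i,l}>\theta$, or $L+1$ if there is none, and set
\[
\Gamma(C,x)=(C_{1,\ell_1(x)},\dots,C_{n,\ell_n(x)}).
\]
Then $\Gamma(C,X)$ has distribution $p_Y$ and is independent of $X$. Alice can therefore sample $(C,X)$ given $Y$ by drawing both from their priors and overwriting $C_{i,\ell_i(X)}$ with $Y_i$ for each $i$.

Put $t_j=2(4^j-1)$, and let $J$ be the least integer with $4^J\ge16N$. Alice runs the procedure of Section~\ref{sec:engine} with
\[
\Sigma=I,\qquad T=t_J,\qquad 1/h=\lceil3kT/\delta\rceil,\qquad M=\lceil3kTN/\delta\rceil .
\]
She then draws $X'\sim\calN(\bar x(T),A(T))$ and forms $U_0=\Gamma(C,X')$. This takes time polynomial in $n$, $k$ and $1/\delta$. Given $Z$, the variables $Y$ and $U_0$ are independent and identically distributed, so $U_0\sim p_Y$.

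\emph{Step 2: privacy.} Each value of $\ell_i(X)$ has probability at most $q$, because $(1-q)^L\le q$. Let $\tilde X$ be a copy of $X$ independent of $(C,X)$. The pairs of corresponding entries of $\Gamma(C,X)$ and $\Gamma(C,\tilde X)$ are independent across $i$. In each pair, the same candidate is used with some probability $\rho\le q$, and independent candidates are used otherwise. The orthogonal decomposition of functions on a product space \cite[Ch.~8]{OD14} then gives, for bounded $f$,
\[
\Var\E[f(Y)|C]=\Cov\big(f(\Gamma(C,X)),f(\Gamma(C,\tilde X))\big)\le\rho\Var f(Y).
\]
Taking $f=p_{S|Y}(s|\cdot)$ and summing yields $\E\sum_{s\le k}(\pi_0(s)-p_S(s))^2\le q$. The deviation at $s=m$ is minus the sum of the others. By Lemma~\ref{lem:leak} and orthogonality,
\begin{equation}\label{eq:delta}
\E\max_s|p_{S|Z}(s|Z)-p_S(s)|^2\le k\big(q+T(N/M+h)\big)\le\delta .
\end{equation}

\emph{Step 3: distortion as a sum over threshold crossings.} Fix a metric $d$ with $V=V(d)<\infty$. The point $\Gamma(C,x)$ depends on $x$ only through which coordinates exceed $\theta$. For an index $a=(i,l)$, let $D_a(x)$ be the distance between the two values of $\Gamma(C,\cdot)$ obtained by moving $x_a$ above and below $\theta$. It does not depend on $x_a$, and it is bounded once $C$ is fixed.

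If an earlier coordinate of row $i$ exceeds $\theta$, then $D_a(x)=0$. Otherwise the two values use different candidates in row $i$ and the same candidates elsewhere, so over the choice of $C$ they are distributed as $(Y,Y^{(i)})$. Hence
\begin{equation}\label{eq:infl}
\sum_a\E D_a(X)^2=\sum_{i=1}^n\sum_{l=1}^L(1-q)^{l-1}\,\E\,d(Y,Y^{(i)})^2\le V/q .
\end{equation}

Let $\calH$ be a $\sigma$-field containing $C$, under which $X$ has a Gaussian conditional density $\nu_\calH$ with covariance at least $I/(1+T)$. Define
\[
w_a(\calH)=\int_{\{x_a=\theta\}}D_a(x)\,\nu_\calH(x)\,dx_{-a},
\]
where $x_{-a}$ denotes the other coordinates. If $\calH\subseteq\calH'$ are two such $\sigma$-fields, then $\nu_\calH(x)=\E[\nu_{\calH'}(x)|\calH]$ for every $x$, since both sides are continuous versions of the same density. By Tonelli's theorem,
\begin{equation}\label{eq:tower}
w_a(\calH)=\E[w_a(\calH')|\calH].
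\end{equation}
In particular, $w_a(t):=w_a(\calF_t)$ is a martingale with mean $\gamma(\theta)\,\E D_a(X)$.

Let $\sigma_a^2$ be the $a$th diagonal entry of $A(T)$. We claim that
\begin{equation}\label{eq:cross}
\E[d(Y,U_0)|Z]\le\sqrt{\pi/2}\,\sum_a\sigma_a\,w_a(T).
\end{equation}
Condition on $Z$, write $\bar x=\bar x(T)$, and join $X$ to $X'$ by the curve
\[
X(\alpha)=\bar x+(X-\bar x)\cos\alpha+(X'-\bar x)\sin\alpha,\qquad0\le\alpha\le\pi/2 .
\]
For each $\alpha$, the point $X(\alpha)$ has distribution $\calN(\bar x,A(T))$, and the velocity $\dot X(\alpha)\sim\calN(0,A(T))$ is independent of it. Since $A(T)$ is nonsingular, almost surely the curve meets the hyperplanes $\{x_a=\theta\}$ finitely often, transversally, one at a time and away from its endpoints. By the triangle inequality,
\begin{align*}
d(Y,U_0)&\le\sum_a\ \sum_{\alpha:\,X_a(\alpha)=\theta}D_a(X(\alpha))\\
&=\sum_a\lim_{b\downarrow0}\frac1{2b}\int_0^{\pi/2}\one\{|X_a(\alpha)-\theta|<b\}\,|\dot X_a(\alpha)|\,D_a(X(\alpha))\,d\alpha .
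\end{align*}
Now apply Fatou's lemma. We have $\E|\dot X_a(\alpha)|=\sigma_a\sqrt{2/\pi}$, while $(2b)^{-1}\E[\one\{|X_a-\theta|<b\}D_a(X)]$ tends to $w_a(T)$. This proves \eqref{eq:cross}.

\emph{Step 4: early measurements say little about the crossings.} Let $\calG_t$ be generated by $C$, all the independent randomness used in step 1 of the procedure, and the unprojected measurements $\sqrt hX+\xi_r$ for $r\le t/h$. Then $\calF_t\subseteq\calG_t$. Given $\calG_t$, the coordinates of $X$ are independent Gaussians of variance $1/(1+t)$. Thus
\[
w_a(\calG_t)=\psi_a\cdot\E[D_a(X)|\calG_t],
\]
where $\psi_a$ is the conditional density of $X_a$ at $\theta$. The two factors are independent. The first depends only on the measurements of coordinate $a$, and the second only on $C$ and the measurements of the other coordinates.

Two conditionally independent copies of $X_a$ given $\calG_t$ form a standard Gaussian pair with correlation $t/(1+t)$, and $\E\psi_a^2$ is their joint density at $(\theta,\theta)$. Therefore
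\[
\E\psi_a^2=\frac{1+t}{2\pi\sqrt{1+2t}}\exp\Big(-\frac{\theta^2}{2}-\frac{\theta^2}{2(1+2t)}\Big).
\]
At $t=t_j$ we have $1+t\le2\cdot4^j$ and $1+2t\le4^{j+1}$. Combining \eqref{eq:tower}, Jensen's inequality, \eqref{eq:mills} and \eqref{eq:infl}, we obtain
\begin{equation}\label{eq:second}
\sum_a\E\,w_a(t_j)^2\le\frac{2\theta\,2^j}{\sqrt\pi}\exp\Big(-\frac{\theta^2}{8\cdot4^j}\Big)V .
\end{equation}

\emph{Step 5: directions of large final variance are determined early.} Let $E_j$ be the span of the eigenvectors of $A(t_j)$ with eigenvalue greater than $4^{-j}$. Then $E_0=\{0\}$. Since $1+t_j/2=4^j$, Lemma~\ref{lem:spec} gives $\dim E_j<2k$. For $v\perp E_j$ we have
\[
|A(T)^{1/2}v|\le|A(t_j)^{1/2}v|\le2^{-j}|v| .
\]
For $1\le j\le J$, let $\Pi_j$ project onto the orthogonal complement of $E_0+\dots+E_{j-1}$ inside $E_0+\dots+E_j$. This projection is $\calF_{t_j}$-measurable, has rank less than $2k$, and has range orthogonal to $E_{j-1}$. The remaining projection $I-\sum_j\Pi_j$ has range orthogonal to $E_J$. Decomposing the coordinate vector $e_a$ accordingly gives
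\begin{equation}\label{eq:sigma}
\sigma_a=|A(T)^{1/2}e_a|\le\sum_{j=1}^J2^{1-j}|\Pi_je_a|+2^{-J}.
\end{equation}

Because $\Pi_j$ is known at time $t_j$, the martingale property lets us replace $w_a(T)$ by $w_a(t_j)$ in the $j$th term. Using the Cauchy--Schwarz inequality, $\sum_a|\Pi_je_a|^2\le2k$ and \eqref{eq:second}, we get
\begin{align*}
2^{1-j}\sum_a\E\big[|\Pi_je_a|\,w_a(T)\big]
&=2^{1-j}\sum_a\E\big[|\Pi_je_a|\,w_a(t_j)\big]\\
&\le4\pi^{-1/4}\sqrt{kV}\,\sqrt{z_j}\,e^{-z_j^2/16},\qquad z_j=\theta/2^j .
\end{align*}
The sum of $\sqrt{z_j}\,e^{-z_j^2/16}$ over $j$ is at most $7.62$, whatever $\theta$ is. Indeed, the terms with $z_j\le4$ contribute at most $2/(1-2^{-1/2})<6.83$. The others contribute at most $2e^{-1}+\sqrt8e^{-4}+4e^{-16}+\dots<0.79$.

For the last term of \eqref{eq:sigma}, we use \eqref{eq:mills} and \eqref{eq:infl}:
\[
2^{-J}\sum_a\E\,w_a(T)\le2^{-J}\cdot2q\theta\sqrt{NV/q}\le\sqrt V/2 .
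\]
Substituting into \eqref{eq:cross} yields
\begin{equation}\label{eq:U0}
\E\,d(Y,U_0)\le\sqrt{\pi/2}\,\big(4\pi^{-1/4}\cdot7.62+1/2\big)\sqrt{kV}\le29.4\sqrt{kV}.
\end{equation}

\emph{Step 6: conclusion.} For the guarantee $I(S;U)\le\epsilon$, take $\delta=(\epsilon/m)^4$ and release $U_0$. The claim follows from \eqref{eq:delta}, Lemma~\ref{lem:wrap}(a) and \eqref{eq:U0}.

For information privacy, take $\eta=1/(8n)$ and $\delta=\eta(\epsilon\pmin/24)^3$. Form $Z^*$ as in Lemma~\ref{lem:wrap}(b), obtaining $Z'$ by running the procedure on a fresh sample from $p_Y$. Generate $U$ from $Z^*$ in the way that $U_0$ was generated from $Z$. This is post-processing, so $U$ is $\epsilon$-information private. We may couple the releases so that $U=U_0$ unless the transcript is replaced, in which case $U$ equals an independent copy $Y'$ of $Y$. By the Cauchy--Schwarz inequality and \eqref{eq:hybrid}, the replacement adds at most $\sqrt{2\eta\cdot nV}=\sqrt V/2$ to \eqref{eq:U0}. This proves \eqref{eq:main}. The construction never used $d$.
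\end{proof}

In Example~\ref{ex:count}, the mapping changes $O(\sqrt n)$ bits on average. In Example~\ref{ex:sparse}, it changes $O(\sqrt{kb})$ entries, independently of the size of the catalogue. In both cases $\epsilon$ affects only the running time.

\begin{remark}
For finite alphabets the set of mappings is compact. Letting $\epsilon\to0$ along a subsequence gives a single mapping with $I(S;U)=0$ that satisfies \eqref{eq:main} for all metrics. We make no claim about the time needed to sample from this limit.
\end{remark}

\subsection{Correlated data}
Because the metric in Theorem~\ref{thm:main} is arbitrary, it can absorb a generative model.

\begin{cor}\label{cor:seeds}
Let $Y=G(W)$, where $W=(W_1,\dots,W_n)$ has independent entries. Suppose that Alice can sample each $W_i$, evaluate $G$, and sample $W$ given $Y$, all in polynomial time. Then Theorem~\ref{thm:main} holds with $V(d)$ replaced by $\sum_i\E\,d(G(W),G(W^{(i)}))^2$.
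\end{cor}
\begin{proof}
Alice draws $W$ given $Y$. Then $p_{S|W}(\cdot|w)=p_{S|Y}(\cdot|G(w))$, so she has a feature sampler for $W$. She applies Theorem~\ref{thm:main} to $W$ and releases the image of its output under $G$. The bound follows by using the metric $d(G(\cdot),G(\cdot))$.
\end{proof}

\begin{example}[Markov chains]
Let $Y$ be a Markov chain on a finite alphabet, with known initial distribution and transition matrix. Assume the Doeblin condition $p(y'|y)=\alpha\nu(y')+(1-\alpha)R(y'|y)$, where $\alpha>0$, $\nu$ is a distribution and $R$ is a transition matrix. Take $W_1=Y_1$. For $i\ge2$, let $W_i$ contain a coin of bias $\alpha$, a draw from $\nu$, and a draw from $R(\cdot|y)$ for each state $y$. The chain uses the draw from $\nu$ on heads, and the draw from $R(\cdot|Y_{i-1})$ on tails.

Given $Y$, the seeds are independent, and each is constrained only to produce one observed transition, so they are easy to sample. Resampling $W_i$ affects the chain only until the next heads. The number of affected entries has second moment at most $2/\alpha^2$. Any feature with $k+1$ values can therefore be hidden by changing at most $43\sqrt{kn}/\alpha$ entries on average, in time that is also polynomial in the alphabet size.
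\end{example}

\subsection{Gaussian data}

\begin{thm}\label{thm:gauss}
Let $Y\sim\calN(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Let $S$ be any feature with $m=k+1$ values, where $k\le n$, and let $\epsilon,\kappa\in(0,1]$. Under the assumptions of Section~\ref{sec:setup}, Alice can compute an $\epsilon$-information private release $U$ with
\[
\E|Y-U|^2\le(1+\kappa)(\lambda_1+\dots+\lambda_k),
\]
in time polynomial in $n$, $m$, $1/\epsilon$, $1/\kappa$ and $1/\pmin$.
\end{thm}
\begin{proof}
Rescale so that $\tr\Sigma=1$. Then $\Sigma\preceq I$ and $\lambda_1\ge1/n$. Run the procedure of Section~\ref{sec:engine} with $X=Y$, no variable $C$, and $T=\lceil2n^2(k+1)/\kappa\rceil$. By Lemma~\ref{lem:spec}, the $k$ largest eigenvalues of $A(T)$ are at most $\lambda_1,\dots,\lambda_k$, and the others are at most $(k+1)/T$. So $U_0=\bar x(T)$ satisfies
\[
\E|Y-U_0|^2=\E\tr A(T)\le\lambda_1+\dots+\lambda_k+\kappa/(2n).
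\]
Take $\eta=\kappa^2/(400n^2)$. By Lemma~\ref{lem:leak}, polynomial values of $M$ and $1/h$ meet the hypothesis of Lemma~\ref{lem:wrap}(b). Release the vector $\bar x(T)$ computed from $Z^*$. An independent copy $U_0'$ of $U_0$ satisfies $\E|Y-U_0'|^4\le16\,\E|Y|^4\le48$. The replacement therefore adds at most $\sqrt{96\eta}\le\kappa/(2n)$ to the error. The total excess is at most $\kappa/n\le\kappa\lambda_1$.
\end{proof}

\section{Comparison with other privacy-preserving mappings}\label{sec:compare}

We first compare our mappings with the solution of the full convex program. The next theorem applies to every mapping from $Y$ to $U$, with no limit on computation and with full knowledge of $p_{S,Y}$.

\begin{thm}\label{thm:lower}
Let $m=k+1\ge2$.
\begin{enumerate}
\item[(a)] Let $Y$ have independent entries over finite alphabets, with $V=V(d_H)\ge4m$. There is a feature with at most $m$ values such that $I(S;U)\le1/28$ implies $\E\,d_H(Y,U)\ge\sqrt{kV}/112$.
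\item[(b)] Let $Y$ be as in Theorem~\ref{thm:gauss}, with $k\le n$, and let $\kappa>0$. There are a uniform feature with $m$ values and an $\epsilon_0>0$ such that $I(S;U)\le\epsilon_0$ implies $\E|Y-U|^2\ge(1-\kappa)(\lambda_1+\dots+\lambda_k)$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) A uniformly random subset of an alphabet separates two distinct symbols with probability $1/2$. Hence for each $i$ there is a subset whose indicator $\chi_i$ satisfies $\Var\chi_i(Y_i)\ge\Pr(Y_i\ne Y_i')/4$. Put $K=\lfloor m/2\rfloor\ge k/2$ and $\sigma^2=V/(8K)\ge1$. The variances are each at most $1/4$ and sum to at least $2K\sigma^2$. We can therefore greedily form $K$ disjoint groups of entries, each with total variance at least $\sigma^2$.

Let $R_j(y)$ be the sum of the $\chi_i(y_i)$ in group $j$, normalized to have mean zero and variance one under $p_Y$. Let $F_j$ be $R_j$ clipped to $[-1,1]$. We have $\E R_j^4\le3+\sigma^{-2}\le4$ and $R_jF_j\ge R_j^2-4R_j^4/27$. Thus
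\[
\Var F_j\ge(\E R_jF_j)^2\ge(11/27)^2>1/7 .
\]
Let $S=(Q,B)$, where $Q$ is uniform on $\{1,\dots,K\}$ and independent of $Y$, and $B\in\{-1,1\}$ has conditional mean $F_Q(Y)$. Then $I(S;U)$ is the average of $I_j=I(B;U|Q=j)$. Pinsker's inequality gives $\Var\E[F_j(Y)|U]\le2I_j$.

Let $d_j$ count the changed entries in group $j$. Then $|F_j(Y)-F_j(U)|\le\min(2,d_j/\sigma)$, so
\[
\frac{2\,\E d_j}{\sigma}\ge\E(F_j(Y)-F_j(U))^2\ge\Var F_j-\Var\E[F_j(Y)|U]\ge\frac17-2I_j .
\]
Summing over $j$ gives $\E\,d_H(Y,U)\ge\sigma K/28\ge\sqrt{kV}/112$.

(b) Let $F(y)\in\R^k$ consist of the top $k$ principal coordinates of $y$, each clipped to $[-b,b]$. This map is $1$-Lipschitz and has mean zero. Choose $b$ so large that $\E|F(Y)|^2\ge(1-\kappa/2)\sum_{i\le k}\lambda_i$. Set
\[
p_{S|Y}(s|y)=\frac1m\Big(1+\frac{F_s(y)}{kb}\Big)\qquad\text{for } s\le k,
\]
and give the remaining probability to $s=m$. By Pinsker's inequality, $\E|\E[F(Y)|U]|^2\le2(mkb)^2I(S;U)$. Therefore
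\[
\E|Y-U|^2\ge\E|F(Y)-F(U)|^2\ge\E|F(Y)|^2-2(mkb)^2I(S;U),
\]
and it remains to choose $\epsilon_0$ small enough.
\end{proof}

When $V<4m$, an independent sample from $p_Y$ is perfectly private and has Hamming distortion $V\le2\sqrt{mV}$. So part (a) covers the range in which Theorem~\ref{thm:main} improves on the trivial release. It also shows that allowing a small constant leakage does not change the order of the worst-case distortion.

We next compare with differential privacy \cite{DMNS06}. An $\epsilon$-information private release is $2\epsilon$-differentially private as a channel from $S$ to $U$ \cite{CF12}. Our mappings therefore give differential privacy for the feature, with respect to the given conditional distributions $p_{Y|S}$.

Requiring differential privacy between all pairs of values of $Y$ protects every feature at once and needs no feature sampler, but it is far more costly. Suppose that a mapping on $n$ uniform bits has Hamming distortion $an$, with $a<1/2$. Some entry is then changed with probability at most $a$, and by Fano's inequality the feature equal to that entry leaks at least $\log2-h_2(a)$, where $h_2$ is the binary entropy. Any mapping that makes the leakage small for all features must thus change nearly $n/2$ entries. Polynomially many calls to a feature sampler reduce this to $O(\sqrt{kn})$.

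\section{Conclusions}\label{sec:concl}
For data with independent entries, an arbitrary unobserved feature with polynomially many values can be hidden without solving a program of exponential size. Sampling access to the data and the feature suffices to achieve information privacy in polynomial time, provided no value of the feature is too rare. One mapping serves all metrics, and its Hamming distortion has the optimal order for the worst feature. The method also covers Gaussian data and correlated data whose independent seeds can be sampled.

The polynomials in our running times have large degree, and we have not optimized them. It remains open whether comparable guarantees hold for correlated models with no suitable seed representation, and for which features the optimum of the convex program itself can be approximated efficiently.

\end{document}
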